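\documentclass[preprint,1p,12pt]{elsarticle}
\usepackage{amssymb,amsmath}

\newcommand{\adj}{\mathbin{\&}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\lfp}{\operatorname{lfp}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newdefinition{definition}[theorem]{Definition}
\newdefinition{remark}[theorem]{Remark}
\newdefinition{example}[theorem]{Example}
\newproof{proof}{Proof}

\begin{document}

\begin{frontmatter}

\title{A complexity dichotomy for approximate stable models of multi-adjoint normal logic programs on the unit interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Multi-adjoint normal logic programs combine default negation with arbitrary monotonic aggregators. This paper determines how the choice of connectives and weights governs the cost of finding an approximate stable model. We work on $[0,1]$, with unrestricted facts and any finite list of continuous rule patterns, each with its own set of allowed weights. An interpretation is $\varepsilon$-stable if it becomes stable after the consequence operator of its reduct is perturbed by at most $\varepsilon$.

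If the rules define two decreasing functions that form a horseshoe, then finding an $\varepsilon$-stable model is PPAD-hard for some fixed $\varepsilon>0$. Otherwise, $\varepsilon$-stable models always exist and, for every fixed $\varepsilon>0$, one can be found in polynomial time.

As an application, we consider product programs with the standard negation and at most $k\geq2$ literals per body. If the rule weights are at most $(k+1)^{k-1}/k^k$, every program has a unique stable model. Under any larger bound, unicity fails and the approximation problem is PPAD-hard.
\end{abstract}

\end{frontmatter}

\section{Introduction}

In multi-adjoint logic programming~\cite{MOV}, the connectives are chosen by the user. Cornejo, Lobo and Medina~\cite{CLM} equipped this framework with default negation and stable models~\cite{GL}. They asked when a stable model exists and when it is unique, with the aim of finding programs that are no harder to solve than positive ones. The known answers concern sufficient conditions or particular connectives:
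\begin{itemize}
\item Madrid and Ojeda-Aciego~\cite{MO} obtained unicity for product programs with small weights by a contraction argument, which was adapted to interval-valued programs in~\cite{CLM}. For a product rule of weight $\vartheta$ whose body consists of $k$ negated literals, the condition is $k\vartheta<1$.
\item It is also stated in~\cite{CLM} that continuous connectives always yield a stable model. Example~\ref{ex:none} below shows that a further hypothesis is needed, even for approximate stable models.
\item The complexity of exact reasoning has been studied for the \L ukasiewicz and G\"odel connectives~\cite{AP,BSVD}. For general connectives, approximation fixpoint theory gives lower and upper bounds on all stable models~\cite{DMT,KHS}, but the bounds need not meet.
\item Finding an approximate fix-point of a circuit is PPAD-hard at constant precision for certain sets of gates~\cite{DFHM,Rub}. In contrast, it is easy for monotonic maps and for maps that are non-expansive in the supremum norm.
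\end{itemize}

This paper gives a classification, in the spirit of Schaefer's theorem~\cite{Sch}, of all \emph{languages} on $[0,1]$. A language is a finite list of continuous rule patterns with prescribed sets of weights, together with arbitrary facts. It has a \emph{horseshoe} if, for some truth-values $a<c<b$, its rules define two negation-like functions, one stretching $[a,c]$ over $[a,b]$ and the other stretching $[c,b]$ over $[a,b]$. We prove the following results.
\begin{enumerate}
\item Without a horseshoe, every program has $\varepsilon$-stable models, and for each fixed $\varepsilon>0$ one can be found in polynomial time (Theorem~\ref{th:easy}). No contraction, smoothness or stratification is assumed.
\item With a horseshoe, the same task is PPAD-hard for some fixed $\varepsilon>0$, even for programs without positive recursion (Theorem~\ref{th:hard}).
\item For product rules with the standard negation and at most $k\geq2$ literals, unicity ends and PPAD-hardness begins at the same bound on the weights, namely $(k+1)^{k-1}/k^k$ (Theorem~\ref{th:threshold}).
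\end{enumerate}
Here $\varepsilon$ bounds the error in applying the rules, as in the weak approximation of~\cite{EY}. It does not bound the distance to an exact stable model. Theorems~\ref{th:founded} and~\ref{th:oracle} give variants in terms of the exact least models of reducts.

The algorithm runs the alternating fix-point construction of Van Gelder~\cite{VG} on a grid. When this stalls, a tie has to be broken, an idea used for classical programs in~\cite{PY}. Our main finding is that, in the absence of a horseshoe, the tie can always be broken by treating alike all symbols whose current bounds are equal. The number of ways to do so does not depend on the size of the program. Horseshoes are borrowed from one-dimensional dynamics~\cite{BC}. The third result is modelled on the computational threshold of Weitz~\cite{Wei} and Sly~\cite{Sly} for counting independent sets, and it uses a change of metric as in~\cite{LLY}.

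Section~\ref{sec:pre} fixes the notation and states the results that we quote. Section~\ref{sec:lang} introduces languages and horseshoes and proves the tie-breaking lemmas. Section~\ref{sec:comp} contains the dichotomy and the threshold, and Section~\ref{sec:con} lists the remaining questions.

\section{Preliminaries}\label{sec:pre}

We first recall the semantics of~\cite{CLM} for the carrier $[0,1]$. All connectives in this paper are continuous.

\subsection{Multi-adjoint normal logic programs}

Conjunctors $\adj_i$ are monotonic, have $1$ as a neutral element, and have adjoint implications $\leftarrow_i$. Aggregators $@$ are monotonic. The negation $\neg$ is decreasing and exchanges $0$ and $1$.

\begin{definition}
A \emph{program} $\PP$ is a finite set of \emph{rules}
\[
\langle p\leftarrow_i @[p_1,\dots,p_m,\neg p_{m+1},\dots,\neg p_n];\vartheta\rangle
\]
and \emph{facts} $\langle p\leftarrow_i 1;\vartheta\rangle$, with weights $\vartheta\in[0,1]$. The \emph{rule function} of the rule above is
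\[
f(x_1,\dots,x_n)=\vartheta\adj_i @(x_1,\dots,x_m,\neg x_{m+1},\dots,\neg x_n),
\]
and that of a fact is the constant $\vartheta$.
\end{definition}

An \emph{interpretation} maps the set $\Pi$ of symbols of $\PP$ to $[0,1]$. The order $\sqsubseteq$, the minimum $\wedge$, the maximum $\vee$ and the addition of a constant are taken pointwise in $\mathbb{R}^\Pi$. We write $\bot$ and $\top$ for the extreme interpretations and $\|\cdot\|$ for the supremum norm.

Given interpretations $X$ and $Y$, let $T(X,Y)(p)$ be the maximum of
\[
f\bigl(X(p_1),\dots,X(p_m),Y(p_{m+1}),\dots,Y(p_n)\bigr)
\]
over the rules and facts with head $p$, or $0$ if there are none. Thus $T$ is increasing in $X$ and decreasing in $Y$. The immediate consequence operator of $\PP$ is $T_\PP(I)=T(I,I)$, and that of the reduct $\PP_Y$ is $T(\cdot,Y)$.

\begin{definition}
Let $R(Y)=\lfp T(\cdot,Y)$ be the least model of $\PP_Y$. An interpretation $I$ is a \emph{stable model} if $R(I)=I$.
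\end{definition}

The operator $R$ is decreasing. It is the pointwise limit of the continuous operators $R_0(Y)=\bot$, $R_{j+1}(Y)=T(R_j(Y),Y)$.

Draw an edge from $q$ to $p$ when $q$ occurs without negation in the body of a rule with head $p$. The \emph{depth} of $\PP$ is the supremum of the lengths of the walks in this graph. If it is at most $d$, then $R_{d+1}(Y)$ is the only fix-point of $T(\cdot,Y)$. In this case the stable models are exactly the fix-points of $T_\PP$, and one exists by Brouwer's theorem.

\subsection{Two results on fix-points}

\begin{theorem}[\cite{Ede}]\label{th:edelstein}
Let $F$ be a self-map of a non-empty compact metric space which strictly decreases the distance between any two distinct points. Then $F$ has a unique fix-point, and every orbit converges to it.
\end{theorem}

PPAD is the complexity class of approximate Brouwer fix-points~\cite{Pap}. We use the following complete problem.

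\begin{definition}
An instance of \textsc{Pure-Circuit} consists of nodes and gates, each node being the output of exactly one gate. A solution gives every node a value in $\{0,1,*\}$, subject to these conditions.
\begin{itemize}
\item A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
\item A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.
\end{itemize}
\end{definition}

\begin{theorem}[\cite{DFHM}]\label{th:pure}
\textsc{Pure-Circuit} is PPAD-complete.
\end{theorem}

\section{On languages and their horseshoes}\label{sec:lang}

This section defines the problems to be classified and the property that separates them.

\subsection{Languages and approximate stable models}

\begin{definition}
A \emph{language} $\LL$ consists of a negation and finitely many \emph{patterns}. A pattern specifies a conjunctor, an aggregator, the places of the aggregator that are negated, and a set $W\subseteq[0,1]$ of allowed weights. An \emph{$\LL$-program} is a program whose rules follow these patterns. Its facts may have any weight.
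\end{definition}

Programs given to an algorithm have rational weights, so we assume that the rationals of each set $W$ are dense in $W$. By uniform continuity of the connectives, the operators $T$ of all $\LL$-programs have a common modulus of continuity $\omega$, with $\omega(\delta)\to0$ as $\delta\to0$.

\begin{definition}\label{def:eps}
An interpretation $I$ is an \emph{$\varepsilon$-stable model} if $I=\lfp S$ for some monotonic operator $S$ on interpretations such that $\|S(X)-T(X,I)\|\leq\varepsilon$ for all $X$.
\end{definition}

The $0$-stable models are the stable models, and every $\varepsilon$-stable model satisfies $\|T_\PP(I)-I\|\leq\varepsilon$. We will use the following sufficient condition.

\begin{lemma}\label{lem:crit}
If $T(I,I)\sqsubseteq I+\varepsilon$ and $I$ is the least fix-point of $X\mapsto I\wedge(T(X,I)+\varepsilon)$, then $I$ is $\varepsilon$-stable.
\end{lemma}
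\begin{proof}
Put $S(X)=(T(X,I)-\varepsilon)\vee\bigl(I\wedge(T(X,I)+\varepsilon)\bigr)$. This is a monotonic operator on interpretations within $\varepsilon$ of $T(\cdot,I)$. For $X\sqsubseteq I$ it agrees with the operator in the statement, so $\lfp S=I$.\qed
\end{proof}

Continuity alone does not provide such models. The next example is a variant of the familiar use of positive recursion to make a symbol crisp~\cite{AP}.

\begin{example}\label{ex:none}
Let $\neg x=1-x$ and $@(x)=\min\{1,\max\{0,4x-1\}\}$, and consider the rules $\langle p\leftarrow @[p];1\rangle$ and $\langle p\leftarrow\neg p;1\rangle$. Then $T(x,y)=@(x)\vee(1-y)$.

Suppose that $I$ is $\varepsilon$-stable with $\varepsilon\leq1/8$. For $x\leq1/2$ we have $T(x,x)-x\geq\max\{3x-1,1-2x\}\geq1/5$. Hence $I>1/2$, so $T(I,I)=1$ and $I\geq7/8$. But then $S(1/4)\leq1-I+\varepsilon\leq1/4$, and $\lfp S\leq1/4$, a contradiction.

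In particular there is no stable model, contrary to the existence theorem of~\cite[Section~4.1]{CLM}. The proof given there treats $R$ as continuous, whereas here it jumps at $2/3$.\qed
\end{example}

\begin{remark}
Unlike~\cite{CLM}, we allow a symbol to be repeated in a body. Our negative results do not depend on this. Replace every symbol by several clones, each with a copy of its rules and facts, and let the $j$-th place of a body read the $j$-th clone. This preserves the depth and the number of stable models. If $\|T_\PP(I)-I\|\leq\eta$ in the new program, clones differ by at most $2\eta$, so the first clones satisfy the original fix-point equation up to $\eta+\omega(2\eta)$.
\end{remark}

\subsection{Horseshoes}

A \emph{term} of $\LL$ is a tree built from variables and constants in $[0,1]$ by means of $\wedge$, $\vee$ and the rule functions allowed in $\LL$. It is \emph{plain} if the constructors $\wedge$ and $\vee$ are not used. An occurrence of a subterm is \emph{positive} or \emph{negative} according to whether the path from it to the root crosses an even or an odd number of negated places. A term is positive (negative) in a variable if all occurrences of that variable are. It then defines a continuous function that is increasing (decreasing) in that variable.

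\begin{definition}
A \emph{horseshoe} of $\LL$ consists of values $a<c<b$ in $[0,1]$ and plain negative terms $g_1,g_2$ in one variable such that
\begin{equation}\label{eq:shoe}
g_1(a)\geq b,\qquad g_1(c)\leq a,\qquad g_2(c)\geq b,\qquad g_2(b)\leq a.
\end{equation}
\end{definition}

If $a$ is read as false and $b$ as true, both terms are negations. The first treats $c$ as true and the second treats it as false.

\begin{lemma}\label{lem:plain}
If negative terms $g_1,g_2$, not necessarily plain, satisfy~\eqref{eq:shoe}, then $\LL$ has a horseshoe.
\end{lemma}
\begin{proof}
Each $g_i$ must satisfy a lower bound at one point and an upper bound at another. Choose an occurrence of $\wedge$ or $\vee$. Replacing it by either of its arguments moves the whole function in one direction, which depends only on the operation and the sign of the occurrence. If the direction is upwards, keep the argument that gives the value of this subterm at the point of the upper bound. Otherwise, keep the one that does so at the point of the lower bound. Both bounds are preserved and the term becomes smaller, so we conclude by induction.\qed
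\end{proof}

\begin{example}\label{ex:langs}
Use the standard negation, the G\"odel conjunctor and arbitrary weights.
\begin{enumerate}
\item If every aggregator is non-expansive for $\|\cdot\|$, as are the minimum and the arithmetic mean, then so is every term. Hence there is no horseshoe.
\item Let $\iota(x)=2x^2$ for $x\leq1/2$, and $\iota(x)=1-2(1-x)^2$ otherwise. With the minimum and $\iota$ as aggregators, terms can be arbitrarily steep, but there is no horseshoe. Indeed, the proof of Lemma~\ref{lem:plain} would reduce $g_1$ and $g_2$ to compositions of $\iota$ and $\neg$, which fix $1/2$. By~\eqref{eq:shoe}, however, their unique fix-points lie in $(a,c)$ and $(c,b)$, respectively.
\item With the bodies $\iota[q]$ and $(r+\neg q)/2$ there is a horseshoe. As $j\to\infty$, the term $\iota^j((s+\neg y)/2)$ tends to $1$ for $y<s$ and to $0$ for $y>s$. Take $s=1/3$ and $s=2/3$, with $(a,c,b)=(1/4,1/2,3/4)$.\qed
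\end{enumerate}
\end{example}

\subsection{Uniform tie-breaking}

Let $L$ and $U$ be interpretations, regarded as lower and upper bounds. A symbol $p$ is \emph{open} if $L(p)<U(p)$. An interpretation is \emph{uniform} if its value at $p$ depends only on the pair $(L(p),U(p))$. A term written $f(X,Y)$ is understood to be positive in the variables $X(q)$ and negative in the variables $Y(q)$, for $q\in\Pi$.

The following lemma is the core of the paper, and the only place where the absence of horseshoes is used.

\begin{lemma}\label{lem:key}
Suppose that $\LL$ has no horseshoe, and let $L\sqsubseteq U$ with $L\neq U$. For each open $p$, let $\mathcal F_p$ be a finite non-empty set of terms $f(X,Y)$ satisfying
\[
f(L,U)\leq L(p)\qquad\text{and}\qquad f(U,L)>U(p).
\]
Then there are uniform interpretations $l,u$ with $L\sqsubseteq l\sqsubseteq u\sqsubseteq U$ and $(l,u)\neq(L,U)$ such that, for every open $p$ and $f\in\mathcal F_p$,
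\begin{equation}\label{eq:key}
U(p)\wedge f(u,l)\leq u(p)\qquad\text{and}\qquad L(p)\vee f(l,u)\geq l(p).
\end{equation}
\end{lemma}
\begin{proof}
Replace the variables of each non-open symbol $q$ by the constant $L(q)$. Identify open symbols with the same pair of bounds, and merge their sets of terms. We may thus assume that all symbols are open and disregard uniformity.

Define $\Phi(u,l)=(u',l')$ on pairs of interpretations by
\begin{align*}
u'(p)&=u(p)\vee\Bigl(U(p)\wedge\bigvee_{f\in\mathcal F_p}f(u,l)\Bigr),\\
l'(p)&=l(p)\wedge\Bigl(L(p)\vee\bigwedge_{f\in\mathcal F_p}f(l,u)\Bigr).
\end{align*}
The coordinates of $u'$ are terms positive in $u$ and negative in $l$, and those of $l'$ have the opposite signs. The fix-points of $\Phi$ are the solutions of~\eqref{eq:key}.

Let $Z$ be the set of pairs $(u,l)$ with both components between $L$ and $U$. We do not require $l\sqsubseteq u$, and we call $p$ a \emph{gap} of the pair if $u(p)<l(p)$. The continuous map $\Phi$ preserves $Z$, never lowers $u$ and never raises $l$. So every orbit in $Z$ converges to a fix-point, which has no new gaps.

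By hypothesis, $(u,l)=(L,U)$ is a fix-point different from $(U,L)$. Among the fix-points in $Z$ different from $(U,L)$, choose $(u,l)$ with the fewest gaps. If it has none, we are done. Suppose that $p$ is a gap, and put $a=u(p)$ and $b=l(p)$. We will construct a horseshoe.

Let $z(s,t)$ be the pair obtained from $(u,l)$ by setting $u(p)=s$ and $l(p)=t$. Fix $f\in\mathcal F_p$ and consider the terms
\[
A_j(s,t)=f\bigl(\Phi^j(z(s,t))\bigr),
\]
which are positive in $s$ and negative in $t$. Since $z(a,b)$ is a fix-point and $a<U(p)$, we have
\begin{equation}\label{eq:low}
A_j(a,b)=f(u,l)\leq a\qquad\text{for every }j.
\end{equation}
For $x\in[a,b]$, the pair $z(x,x)\in Z$ has fewer gaps than $(u,l)$. By minimality, its orbit converges to $(U,L)$. Since $f(U,L)>U(p)\geq b$, we obtain
\begin{equation}\label{eq:high}
A_j(x,x)>b\qquad\text{for some $j$ depending on $x$.}
\end{equation}

Apply~\eqref{eq:high} to $x=a$, and put $\nu(y)=A_j(a,y)$. This is a negative term with $\nu(a)>b$ and, by~\eqref{eq:low}, $\nu(b)\leq a$. So it has a fix-point $c\in(a,b)$. Now apply~\eqref{eq:high} to $x=c$, and call the resulting term $A$. The terms
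\[
g_1(y)=\nu\bigl(A(y,\nu(y))\bigr),\qquad g_2(y)=A(\nu(y),y)
\]
are negative. From $A(a,\nu(a))\leq A(a,b)\leq a$ we get $g_1(a)\geq\nu(a)>b$. From $A(c,c)>b$ we get $g_1(c)\leq\nu(b)\leq a$ and $g_2(c)>b$. Finally, $g_2(b)\leq A(a,b)\leq a$. By Lemma~\ref{lem:plain}, $\LL$ has a horseshoe, which is a contradiction.\qed
\end{proof}

For stable models, the new lower bound must also be derivable from the rules. Given an $\LL$-program and bounds $L\sqsubseteq U$, define the increasing sequence
\[
D_0(Y)=L,\qquad D_{j+1}(Y)=L\vee\bigl(U\wedge T(D_j(Y),Y)\bigr).
\]
The coordinates of $D_j(Y)$ are terms negative in $Y$.

\begin{lemma}\label{lem:tie}
Suppose that $\LL$ has no horseshoe, $L\sqsubseteq U$ and $L\neq U$. Assume that, for some $r$ and all open $p$,
\[
T(L,U)(p)\leq L(p)\qquad\text{and}\qquad T(D_r(L),L)(p)>U(p).
\]
Then there is a uniform $u\neq U$ with $L\sqsubseteq u\sqsubseteq U$ such that:
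\begin{enumerate}
\item[(a)] $D_j(u)\sqsubseteq u$ for every $j$;
\item[(b)] $T(u,D_{r+1}(u))(p)\leq u(p)$ whenever $u(p)<U(p)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first hypothesis gives $D_j(U)=L$ for all $j$. Also $D_r(L)\sqsubseteq U$. Hence Lemma~\ref{lem:key} applies to
\[
\mathcal F_p=\{T(X,Y)(p),\ T(D_r(Y),Y)(p)\}.
\]
For the resulting pair, the first term gives $U\wedge T(u,l)\sqsubseteq u$ and the second gives $l\sqsubseteq D_{r+1}(u)$. These two inequalities imply (b). Moreover, $u=U$ would force $l=L$, so $u\neq U$. Finally, if $D_j(u)\sqsubseteq u$, then $T(D_j(u),u)\sqsubseteq T(u,l)$, and so $D_{j+1}(u)\sqsubseteq u$. This proves (a).\qed
\end{proof}

\section{On the computation and unicity of stable models}\label{sec:comp}

We now prove the two halves of the dichotomy, and then locate the boundary between them for product programs.

\subsection{Languages without horseshoes}

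\begin{theorem}\label{th:easy}
Let $\LL$ be a language without horseshoes and let $\varepsilon>0$. Every $\LL$-program has an $\varepsilon$-stable model. For fixed $\LL$ and $\varepsilon$, one can be computed in polynomial time.
\end{theorem}
\begin{proof}
\emph{Discretization.} Choose $\delta=1/N$ and a multiple $e$ of $\delta$ with
\[
\omega(\delta)+3\delta\leq e\leq\varepsilon-2\delta.
\]
Let $G=\{0,\delta,\dots,1\}$, and let $\lfloor\cdot\rfloor$ denote rounding down to $G$. Round all weights up to a fixed finite set, fine enough that no rule function changes by more than $\delta$. Then round the values of the rule functions up to $G$. This gives an operator $\widetilde T\colon G^\Pi\times G^\Pi\to G^\Pi$, increasing in its first argument and decreasing in its second, with
\[
T\sqsubseteq\widetilde T\sqsubseteq T+2\delta.
\]
It is evaluated rule by rule from a finite table that depends only on $\LL$ and $\varepsilon$.

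For $U\in G^\Pi$, let $\Lambda(U)$ be the least fix-point of $X\mapsto U\wedge(\widetilde T(X,U)+e)$ on $G^\Pi$. By induction on the iterates from $\bot$,
\begin{equation}\label{eq:lambda}
\Lambda(U)\sqsubseteq U'\sqsubseteq U\quad\text{implies}\quad\Lambda(U)\sqsubseteq\Lambda(U').
\end{equation}
Call $U$ \emph{admissible} if $\widetilde T(U,\Lambda(U))\sqsubseteq U+e$.

\emph{Algorithm.} Start with the admissible interpretation $U=\top$. In each round, compute $L=\Lambda(U)$. If $L=U$, return $U$. Otherwise, replace $U$ by an admissible interpretation different from $U$, chosen among the following candidates:
\begin{itemize}
\item the least fix-point $U_0$ of $X\mapsto L\vee(\widetilde T(X,L)-e)$;
\item the uniform elements $U'$ of $G^\Pi$ with $L\sqsubseteq U'\sqsubseteq U$.
\end{itemize}

\emph{A suitable candidate exists.} Since $U$ is admissible, $L\sqsubseteq U_0\sqsubseteq U$. By~\eqref{eq:lambda},
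\[
\widetilde T(U_0,\Lambda(U_0))\sqsubseteq\widetilde T(U_0,L)\sqsubseteq U_0+e,
\]
so $U_0$ is admissible. We may therefore assume that $U_0=U$. For every open $p$, the fix-point equations for $L$ and $U_0$ then give
\[
\widetilde T(L,U)(p)=L(p)-e,\qquad\widetilde T(U,L)(p)=U(p)+e.
\]
Hence $T(L,U)(p)<L(p)$ and $T(U,L)(p)>U(p)$. Starting from $L$, the iterates of the operator defining $U_0$ reach $U$ after some number $r$ of steps. The $j$-th iterate lies below $D_j(L)$, because $\widetilde T-e\sqsubseteq T$. Thus $D_r(L)=U$, and Lemma~\ref{lem:tie} provides an interpretation $u$.

Put $U'=\lfloor u\rfloor$, which is a uniform candidate different from $U$, and put $L'=\Lambda(U')$. We claim that $\lfloor D_j(u)\rfloor\sqsubseteq L'$ for all $j$. For $j=0$ this is~\eqref{eq:lambda}. If it holds for $j$, then $U'\sqsubseteq u$ and $e\geq\omega(\delta)$ give
\[
L'=U'\wedge(\widetilde T(L',U')+e)\sqsupseteq U'\wedge T(D_j(u),u).
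\]
Now $\lfloor D_{j+1}(u)\rfloor$ lies below $L\vee T(D_j(u),u)$, and it lies below $U'$ by Lemma~\ref{lem:tie}(a). As $L\sqsubseteq L'$, the claim follows for $j+1$.

If $u(p)<U(p)$, the claim and Lemma~\ref{lem:tie}(b) yield
\begin{align*}
\widetilde T(U',L')(p)&\leq T(u,D_{r+1}(u))(p)+\omega(\delta)+2\delta\\
&\leq u(p)+\omega(\delta)+2\delta\leq U'(p)+e.
\end{align*}
If $u(p)=U(p)$, then $\widetilde T(U',L')(p)\leq\widetilde T(U,L)(p)\leq U(p)+e=U'(p)+e$. So $U'$ is admissible.

\emph{Correctness and cost.} The output $I$ is admissible and equals $\Lambda(I)$, so $T(I,I)\sqsubseteq I+\varepsilon$. The iterates defining $\Lambda(I)$ reach $I$, and they lie below those of $X\mapsto I\wedge(T(X,I)+\varepsilon)$. By Lemma~\ref{lem:crit}, $I$ is $\varepsilon$-stable.

The interpretation $U$ decreases at most $N|\Pi|$ times. Each round has at most $1+(N+1)^{(N+1)^2}$ candidates, and each least fix-point takes at most $N|\Pi|+1$ iterations. For fixed $\LL$ and $\varepsilon$, the algorithm therefore evaluates $\widetilde T$ only $O(|\Pi|^2)$ times.\qed
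\end{proof}

Definition~\ref{def:eps} lets errors accumulate around a positive loop. For instance, every value of $p$ is $\varepsilon$-stable for the rule $\langle p\leftarrow p;1\rangle$. The next two theorems avoid this effect. The first repairs the existence theorem of~\cite{CLM}, in approximate form, for languages without horseshoes.

\begin{theorem}\label{th:founded}
If $\LL$ has no horseshoe and $\varepsilon>0$, every $\LL$-program has an $\varepsilon$-stable model $I$ with $I\sqsubseteq R(I)$ and $I\sqsubseteq T_\PP(I)\sqsubseteq I+\varepsilon$.
\end{theorem}
\begin{proof}
Call an interval $[L,U]$ of interpretations \emph{good} if
\[
L=\lfp\bigl(L\wedge T(\cdot,U)\bigr)\qquad\text{and}\qquad T(U,L)\sqsubseteq U+\varepsilon.
\]
The interval $[\bot,\top]$ is good, and by monotonicity so is the intersection of a chain of good intervals. By Zorn's lemma there is a minimal one, $[L,U]$. If $L=U$, this interpretation has the required properties by Lemma~\ref{lem:crit}. Suppose that $L\neq U$.

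Replacing $L$ by $\lfp(U\wedge T(\cdot,U))$ gives a good subinterval. So does replacing $U$ by $\lfp(L\vee(T(\cdot,L)-\varepsilon))$. By minimality, neither replacement changes anything. Hence $T(L,U)(p)=L(p)$ and $T(U,L)(p)=U(p)+\varepsilon$ for all open $p$. The iterates of the second operator from $L$ converge to $U$, and the $j$-th lies below $D_j(L)$. Thus $D_j(L)\to U$, and Lemma~\ref{lem:tie} applies for large $r$.

Take the resulting $u$ and put $l=D_{r+1}(u)\sqsubseteq u$. Then $T(u,l)\sqsubseteq u+\varepsilon$: use part (b) of the lemma where $u(p)<U(p)$, and monotonicity elsewhere. Let $M=\lfp(l\wedge T(\cdot,u))$. Since $[L,U]$ is good, $L\sqsubseteq M$. Induction gives $D_j(u)\sqsubseteq M$ for $j\leq r+1$, so $M=l$. Therefore $[l,u]$ is a smaller good interval, a contradiction.\qed
\end{proof}

The second theorem makes precise a sense in which negation costs little more than solving positive programs.

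\begin{theorem}\label{th:oracle}
Let $\LL$ have no horseshoe, fix $\varepsilon>0$ and put $\delta=1/\lceil3/\varepsilon\rceil$. Given an $\LL$-program and an oracle that evaluates $R$ with error at most $\delta$, one can find in polynomial time an interpretation $I$ such that
\begin{equation}\label{eq:sandwich}
R\bigl((I+\varepsilon)\wedge\top\bigr)-\varepsilon\ \sqsubseteq\ I\ \sqsubseteq\ R(I)+\varepsilon.
\end{equation}
\end{theorem}
\begin{proof}
On the grid of mesh $\delta$, starting from $(\bot,\top)$, maintain a pair $(L,U)$ with
\[
L\sqsubseteq U+\delta,\qquad R(L)\sqsubseteq U+3\delta,\qquad L-3\delta\sqsubseteq R(U).
\]
A candidate is a different grid pair with $L\sqsubseteq L'$, $U'\sqsubseteq U$ and $L'\sqsubseteq U'+\delta$, which either changes only one symbol or is uniform. Writing $\widetilde R$ for the oracle, accept a candidate if
\begin{align*}
\widetilde R(L')(p)&\leq U'(p)+2\delta\quad\text{whenever }U'(p)<U(p),\\
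\widetilde R(U')(p)&\geq L'(p)-2\delta\quad\text{whenever }L'(p)>L(p).
\end{align*}
Acceptance preserves the invariants, and it is guaranteed if these inequalities hold with $R$ and $\delta$ in place of $\widetilde R$ and $2\delta$. There are $O(|\Pi|)$ rounds with $O(|\Pi|)$ candidates each. Once no symbol is open, $I=U$ satisfies~\eqref{eq:sandwich}.

It remains to show that a candidate is accepted while some symbol is open. If no single bound can be moved by $\delta$, then $R(L)(p)>U(p)$ and $R(U)(p)<L(p)$ for all open $p$. The same holds for $R_j$ when $j$ is large. Apply Lemma~\ref{lem:key} to the bounds $L\wedge U$ and $U$, with $\mathcal F_p=\{R_j(Y)(p)\}$. Rounding to the grid, put $L'=L\vee\lceil l\rceil$ and $U'=\lfloor u\rfloor$. This is a uniform candidate, and by~\eqref{eq:key} it satisfies the two inequalities with $R_j$ and $\delta$. Some candidate arises for infinitely many $j$. It satisfies them with $R$ and $\delta$, so it is accepted.\qed
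\end{proof}

\subsection{Languages with a horseshoe}

A plain term other than a variable can be \emph{implemented} by an $\LL$-program. Introduce a symbol for each occurrence of a non-variable subterm, defined by a fact if the subterm is a constant and by a rule otherwise. The maximum of two such terms is implemented by giving their roots the same symbol.

\begin{theorem}\label{th:hard}
If $\LL$ has a horseshoe, there are $\varepsilon>0$ and $d\in\mathbb N$ such that each of the following tasks is PPAD-hard for $\LL$-programs of depth at most $d$:
\begin{enumerate}
\item finding $I$ with $\|T_\PP(I)-I\|\leq\varepsilon$;
\item finding an $\varepsilon$-stable model;
\item finding $I$ that satisfies~\eqref{eq:sandwich}.
\end{enumerate}
\end{theorem}
\begin{proof}
Take a horseshoe as in~\eqref{eq:shoe}. By continuity, there are rationals $a'\in(a,c)$ and $b'\in(c,b)$ with $g_1(a')\geq c$ and $g_2(b')\leq c$. The negative terms $h_i=g_i\circ g_i\circ g_i$ then satisfy
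\[
\begin{array}{ll}
h_1\geq b\ \text{ on }[0,a'],\qquad & h_1\leq a\ \text{ on }[c,1],\\
h_2\geq b\ \text{ on }[0,c], & h_2\leq a\ \text{ on }[b',1].
\end{array}
\]
Read a truth-value as $0$ if it is at most $a'$, as $1$ if it is at least $b'$, and as $*$ otherwise. Put $\kappa=\min\{a'-a,b-b'\}$.

Given an instance of \textsc{Pure-Circuit}, introduce a symbol for each node. Define the output of a NOR gate with inputs $x,y$ by implementing the term
\[
h_1\bigl(h_1(h_1(x))\vee h_1(h_1(y))\bigr).
\]
Its value is at least $b$ if both inputs read $0$, and at most $a$ if one reads $1$. Define the outputs of a PURIFY gate with input $x$ by implementing
\[
h_1(h_1(x))\qquad\text{and}\qquad h_1(h_2(x)).
\]
Both values are at most $a$ if $x\leq a'$, and both are at least $b$ if $x\geq b'$. Moreover, the first is at least $b$ if $x\geq c$, and the second is at most $a$ if $x\leq c$. Hence all gate conditions hold, provided that every node is within $\kappa$ of the value of its term.

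Replace the weights and constants in these three terms by allowed rationals, changing their values by at most $\kappa/2$. The terms are fixed, so by uniform continuity there is $\eta>0$ such that errors of at most $\eta$ at their subterms change the results by at most a further $\kappa/2$. Thus every $I$ with $\|T_\PP(I)-I\|\leq\eta$ yields a solution of the instance. By Theorem~\ref{th:pure}, the first two tasks are PPAD-hard for $\varepsilon\leq\eta$.

Since $h_1$ and $h_2$ are negative, every path from an input of a gate to its output crosses a negated literal. So the depth is bounded by a constant $d$, and $R=R_{d+1}$ has a modulus of continuity independent of the instance. Consequently,~\eqref{eq:sandwich} forces $\|R(I)-I\|$ to tend to $0$ with $\varepsilon$, uniformly over instances. As $R(I)=T(R(I),I)$, the same holds for $\|T_\PP(I)-I\|$. This settles the third task for small $\varepsilon$.\qed
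\end{proof}

These hard programs have exact stable models, and their reducts are solved in a bounded number of iterations. The difficulty therefore comes from negation alone. The dichotomy also shows that unicity throughout a language implies tractability, whatever the connectives.

\begin{corollary}\label{cor:unique}
If $\LL$ has a horseshoe, some $\LL$-program has two distinct stable models. Hence, if every $\LL$-program has at most one stable model, Theorems~\ref{th:easy}, \ref{th:founded} and~\ref{th:oracle} apply to $\LL$.
\end{corollary}
\begin{proof}
The continuous function $g_1\circ g_1$ maps each of $[0,a]$ and $[b,1]$ into itself, so it has a fix-point in each. The program implementing $p=g_1(g_1(p))$ has finite depth, so both fix-points extend to stable models.\qed
\end{proof}

\subsection{The threshold for product programs}

Let $\LL_{k,\vartheta}$ be the language with the standard negation and the product conjunctor in which bodies are products of at most $k$ literals and rule weights lie in $[0,\vartheta]$. Put
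\[
\theta_k=\frac{(k+1)^{k-1}}{k^k}.
\]
For example, $\theta_2=3/4$ and $\theta_3=16/27$, and $\theta_k<1$ for all $k\geq2$. We need an elementary inequality, whose proof is included for completeness.

\begin{lemma}\label{lem:ineq}
Let $k\geq2$, let $a_1,\dots,a_k\geq0$, and put $s=a_1+\dots+a_k$. Then
\[
\prod_{j=1}^k(1+a_j^2)\geq\theta_k(1+s^2),
\]
and the inequality is strict unless every $a_j$ equals $1/\sqrt k$.
\end{lemma}
\begin{proof}
The case $s=0$ is clear. Otherwise put $a_0=1/s$ and $n=k+1$. For $0\leq j\leq k$, put $b_j=\sqrt k\,a_j$ and $t_j=(b_j^2-1)/n>-1$. Split the indices into $A=\{j\mid t_j\geq0\}$ and $B=\{j\mid t_j<0\}$. Within each set we have $\prod(1+t_j)\geq1+\sum t_j$. By the Cauchy--Schwarz inequality,
\[
\prod_{j=0}^k(1+t_j)\geq\frac1{n^2}\Bigl(|B|+\sum_{A}b_j^2\Bigr)\Bigl(|A|+\sum_{B}b_j^2\Bigr)\geq\frac1{n^2}\Bigl(\sum_{j=0}^kb_j\Bigr)^2.
\]
Since $1+t_j=k(1+a_j^2)/n$, this says that $\prod_{j=0}^k(1+a_j^2)\geq\theta_k(s+1/s)^2$. Dividing by $1+1/s^2$ gives the inequality.

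Equality in the first step allows at most one non-zero $t_j$ in each set. As $n\geq3$, some $b_j$ equals $1$. Equality in the second step then forces all $b_j$ to equal $1$.\qed
\end{proof}

\begin{theorem}\label{th:threshold}
Let $k\geq2$ and $0<\vartheta\leq1$.
\begin{enumerate}
\item If $\vartheta\leq\theta_k$, then $\LL_{k,\vartheta}$ has no horseshoe, and each of its programs has a unique stable model $M$. For every $I$, the iterates $T_\PP^j(I)$ converge to $M$, and
\[
\|T_\PP^j(I)-M\|\leq\frac\pi2\,(\vartheta/\theta_k)^{j/2}.
\]
\item If $\vartheta>\theta_k$, then $\LL_{k,\vartheta}$ has a horseshoe. Hence some program has several stable models, and finding an $\varepsilon$-stable model is PPAD-hard for some $\varepsilon>0$ depending on $k$ and $\vartheta$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Use the metric $\rho(x,y)=|\arccos\sqrt x-\arccos\sqrt y|$, extended to tuples by taking the maximum. It satisfies $|x-y|\leq\rho(x,y)\leq\pi/2$. The negation is an isometry, and $\vee$ is non-expansive.

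Consider a rule of weight $w\leq\vartheta$, padded with factors $1$ to length $k$. Write the values of its literals as $\cos^2\varphi_j$ and its output as $\cos^2\psi$, with angles in $[0,\pi/2]$. Then $\cos\psi=\sqrt w\prod_j\cos\varphi_j$. Since $w<1$, the angle $\psi$ is a smooth increasing function of the $\varphi_j$. Let $\sigma$ be the sum of its partial derivatives.

If some $\varphi_j$ equals $\pi/2$, then $\sigma\leq\sqrt w<1$. Otherwise, put $a_j=\tan\varphi_j$ and $s=\sum_ja_j$. Then $\sigma=s\cot\psi$, and Lemma~\ref{lem:ineq} together with $w\leq\theta_k$ gives
\[
\sigma^2=\frac{w\,s^2}{\prod_j(1+a_j^2)-w}\leq\frac{w}{\theta_k}.
\]
The lemma also shows that $\sigma<1$ at all points but at most one.

Integrating along segments, we find that every rule function has Lipschitz constant at most $\sqrt{\vartheta/\theta_k}$ for $\rho$, and strictly decreases non-zero distances. So all terms are non-expansive for $\rho$, which excludes~\eqref{eq:shoe}. The operators $T_\PP$ and $T(\cdot,Y)$ inherit both properties. By Theorem~\ref{th:edelstein}, $T_\PP$ has a unique fix-point $M$, which attracts every orbit, and the Lipschitz constant gives the stated estimate. Moreover, $M$ is the only fix-point of $T(\cdot,M)$, so it is stable. Every stable model is a fix-point of $T_\PP$, so there is no other.

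(2) The negative term $f_w(y)=w(1-y)^k$ has a unique fix-point $x_w$, which is a continuous and strictly increasing function of $w$. We have $|f_w'(x_w)|=kx_w/(1-x_w)$. This exceeds $1$ exactly when $x_w>1/(k+1)$, that is, when $w>\theta_k$.

We can therefore choose close weights $\theta_k<w_1<w_2<\vartheta$, with fix-points $x_1<x_2$, and numbers $\lambda>1$ and $r>x_2-x_1$ such that $|f_{w_i}'|\geq\lambda$ on $[x_i-r,x_i+r]\subseteq[0,1]$. The map $f_{w_i}$ sends each $y\neq x_i$ to the other side of $x_i$, at distance at least $\lambda\min\{|y-x_i|,r\}$. So every sufficiently large odd iterate sends $y$ to the other side, at distance at least $r$.

Put $a=x_2-r$, $c=(x_1+x_2)/2$ and $b=x_1+r$, so that $a<x_1<c<x_2<b$. For large odd $j$, the terms $g_i=f_{w_i}^j$ satisfy~\eqref{eq:shoe}. Theorem~\ref{th:hard} and Corollary~\ref{cor:unique} complete the proof.\qed
\end{proof}

\begin{remark}
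The unicity threshold carries over to the interval-valued programs of~\cite[Section~4.2]{CLM} with all exponents equal to $1$ and at most $k$ literals per body. Splitting each symbol into its two endpoints gives a program of $\LL_{k,\vartheta}$, where $\vartheta$ bounds the upper endpoints of the rule weights. So the contraction argument applies for $\vartheta\leq\theta_k$. For $\vartheta>\theta_k$, the program with two stable models obtained above has depth $0$, and it keeps both when numbers are read as degenerate intervals.
\end{remark}

\section{Conclusions and future work}\label{sec:con}

For finitely many continuous rule patterns on $[0,1]$, a condition on two terms and three truth-values decides whether approximate stable models can be found in polynomial time at every fixed precision or are PPAD-hard to find at some fixed precision. For product programs, this boundary coincides with the boundary of unicity.

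Three questions remain open. The constant in the running time of Theorem~\ref{th:easy} is more than exponential in the size of the grid, and we do not know when it can be made polynomial. The dichotomy has been proved only on $[0,1]$, since the construction of the horseshoe in Lemma~\ref{lem:key} uses the linear order; arbitrary connectives on the lattice of subintervals are not covered. Finally, we have not given a procedure that decides whether a language has a horseshoe, for instance when its connectives are piecewise linear.

\end{document}
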